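# Uniform Recovery With the Random PPM Analog-to-Digital Converter: A Threshold at One Nyquist Period

Claude

*Autonomous unpublished manuscript*

**Abstract**—A random pulse-position-modulation (PPM) converter samples its input where randomly started ramps cross it, so its measurement matrix depends on the unknown signal. We show that one draw of the clock can nevertheless serve all inputs. The inputs are real trigonometric polynomials on a grid of $N$ frequencies, bounded by the range of the ramp. Let $s$ be the sparsity, $\theta$ the error tolerance relative to full scale, and $Q=\min\{s,\theta^{-2}\}$. Fix a confidence level and a ramp duration of $\lambda$ Nyquist periods. For $\lambda<1$, a greedy algorithm stably recovers every $s$-sparse input to this tolerance from $O(s\log(eN/s)\log 2Q)$ ramps, even if an adversary chooses the sampling instants inside the ramps. Neither a coefficient gap nor a random input phase is assumed. For $\lambda\ge1$, if the crossings are recorded to a sufficient fixed accuracy, this number of ramps suffices for each fixed input, and $O(sQ\log(eN/s))$ ramps suffice for all $s$-sparse inputs. Conversely, when $\lambda>1$ and $s/N$ and $\theta$ are small, every clock with well separated ramps needs $sQ$ ramps, up to logarithmic factors, to recover all $s$-sparse inputs stably.

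**Index Terms**—Analog-to-digital conversion (ADC), compressive sampling, signal-dependent sampling, time-based ADC, uniform recovery.

## I. INTRODUCTION

Time-based converters replace a voltage measurement by a measurement of the time at which a reference ramp crosses the input [2], [3]. Yenduri, Rocca, Rao, Naraghi, Flynn, and Gilbert [1] randomized the starting times of the ramps to obtain a sub-Nyquist converter, the random PPM ADC. In this paper we determine when a single clock sequence for this converter works for all sparse inputs with nearly linearly many ramps.

The main theorem of [1], its Theorem 3, concerns one input at a time. It states that $K=O(s\log N/\epsilon^2)$ ramps give a near-best $s$-term approximation of the spectrum $X$ with probability $1-O(\epsilon^2)$. The input must have a random phase. Its $s$ leading coefficients must also be separated from the others by a gap of order $\|X\|_2^2/s$ in energy, which excludes weak tones next to strong ones. The noise gain depends on the realized measurement matrix.

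We remove both hypotheses on the input, prove uniform guarantees, and locate their limit. Write $\lambda$ for the ramp duration in Nyquist periods, $\theta$ for the tolerance, and
$$\Delta=s\log(eN/s),\qquad Q=\min\{s,\theta^{-2}\}.$$
For inputs with on-grid frequencies that stay within the range of the ramp, and for fixed $\lambda$, the results are as follows.

1. For $\lambda<1$, $K=O(\Delta\log 2Q+s\log(2/\delta))$ ramps suffice for all inputs simultaneously, with probability $1-\delta$ (Theorem 4). The sampling instants may be chosen adversarially inside the ramps. The noise gain is $O((1-\lambda)^{-3/2})$.
2. For $\lambda\ge1$ and accurately recorded crossings, the same count suffices for each fixed input. It suffices for all $s$-sparse inputs once $\log 2Q$ is replaced by $Q$ (Theorem 5).
3. For $\lambda>1$, separated ramps, and small $s/N$ and $\theta$, the factor $Q$ is necessary up to logarithms, whatever the decoder (Theorem 6).

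At high resolution, the cost of uniform recovery therefore jumps from nearly linear to nearly quadratic in $s$ as $\lambda$ passes $1$.

Two features of the statement in [1] are not improved. Its count has no factor $\log 2Q$, which in our bounds is constant at fixed tolerance but grows to $\log 2s$ as $\theta\to0$. Also, its constant in front of the best $s$-term error can be close to one, whereas ours is larger and depends on $\lambda$.

Section II reviews related work. Sections III and IV describe the converter and the reconstruction problem. Section V gives the algorithm and the main theorem, and Section VI treats long ramps. The proofs occupy Appendixes A–E.

## II. COMPRESSIVE SAMPLING

Uniform recovery from Fourier samples is usually derived from the restricted isometry property (RIP). After the work of Rudelson and Vershynin [4] and others, Haviv and Regev [5] proved the RIP with $O(s\log^2s\log N)$ random samples. This bound was extended to bounded Riesz systems in [6]. The best bound known to us for the random partial DFT is $O(\Delta\log 2s)$, due to Burstein, Iosevich, and Krause [7]. For one fixed signal, $O(s\log N)$ samples suffice [8], [9]. López and Yılmaz [10] analyze randomly jittered grids.

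In all these results the sampling times are drawn without reference to the signal. In the PPM ADC, a fixed clock produces a different matrix for each input. An input that depends on the clock can steer the samples toward the zeros of another sparse signal, so the results above give no uniform guarantee.

Arbitrary displacements of the sampling points can be treated as noise [11], but this leaves an error proportional to the displacement. Without sparsity and at or above the Nyquist rate, they are covered by Kadec-type theorems [12] and by Gröchenig's maximal gap theorem [13].

For fixed $\lambda<1$, Theorem 4 tolerates arbitrary displacements of up to $\lambda$ Nyquist periods with no such error floor. Its count is never of larger order than that of [7]. By using the amplitude limit of the converter, it attains a smaller order when $\log(2/\theta)=o(\log s)$. We do not claim the RIP at this smaller count.

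Two ingredients are adapted from earlier work. Lemma 1(a) averages the argument of [13]. Lemma 2 follows the method of [7], in which one approximation is corrected across all amplitude levels, a single potential pays for the corrections, and the corrections are counted on a doubled sample. We extend that method to clipped nonlinear functions of all derivatives of the signal, which controls a whole ramp at once.

## III. SAMPLING ARCHITECTURE

### A. Ramps and Clock

Time is measured in Nyquist periods, and amplitudes are scaled to $[-1,1]$. A ramp that starts at time $\tau$ has the value $-1+2(t-\tau)/\lambda$ for $t\in[\tau,\tau+\lambda]$. It first meets a continuous input $x$ with $|x|\le1$ at
$$t_x(\tau)=\min\{t:\Phi_x(t)\ge\tau\},\qquad \Phi_x(t)=t-\tfrac\lambda2\,(1+x(t)).$$
The function $t_x$ is increasing, $t_x(\tau)\in[\tau,\tau+\lambda]$, and $\Phi_x(t_x(\tau))=\tau$.

The *random clock* consists of independent starting times $\tau_i$, uniform on $[(i-1)N/K,\,iN/K)$ for $i=1,\dots,K$. This is the model analyzed in [1, App. B], in which neighboring ramps may overlap.

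### B. Records

A *record* is a list of pairs $(t_i,y_i)$ with $t_i\in[\tau_i,\tau_i+\lambda]$ and $y_i\in\mathbb R$. Its noise relative to an input $x$ is $\xi_i=y_i-x(t_i)$. The ideal converter reports $t_i=t_x(\tau_i)$ and the ramp value at that time, so that $\xi=0$. In general, both the times and the noise may depend arbitrarily on $x$ and on the whole clock.

For long ramps we need a restriction. A record is *$\gamma$-accurate* for $x$ if
$$t_x(\tau_i-\gamma)\le t_i\le t_x(\tau_i+\gamma)\quad\text{for all }i.$$

## IV. RECONSTRUCTION PROBLEM

### A. Signal Model

Let $N\ge2$, $1\le s\le N$, and $\theta,\delta\in(0,1)$. A vector $H\in\mathbb C^N$ and the corresponding lowercase function are related by
$$h(t)=\sum_{-N/2\le n<N/2}H_n e^{\mathrm j2\pi nt/N}.$$
An input $x$ of this form is *admissible* if it is real and $|x(t)|\le1$ for all $t$. We write $X_{(s)}$ for a best $s$-term approximation of $X$.

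Bernstein's inequality gives $|x'|\le\pi$ for admissible $x$. Thus $\Phi_x$ has Lipschitz constant at most $\Lambda=1+\pi\lambda/2$, and
$$t_x(\tau+u)-t_x(\tau)\ge u/\Lambda\qquad(u\ge0).\tag{1}$$
In particular, a record with timing errors at most $\gamma/\Lambda$ is $\gamma$-accurate.

We use $\|\cdot\|_K$ for the root mean square of $K$ numbers and $\|\cdot\|_{\rm av}$ for the root mean square of a function over $[0,N)$. Hence $\|h\|_{\rm av}=\|H\|_2$. The positive constants $C,c$ may change from line to line. They are absolute when $\lambda<1$ and depend only on $\lambda$ when $\lambda\ge1$.

### B. Measurement Matrix

A record defines the matrix $B$ by $(BH)_i=h(t_i)$, so that $y=BX+\xi$. To handle all possible matrices together, we place the sampling instant in a window $W(\tau)$ and study the worst value
$$w_h(\tau)=\min_{t\in W(\tau)}|h(t)|.$$

**Lemma 1:** The inequality
$$\|w_h\|_{\rm av}\ge\kappa\|H\|_2\qquad\text{for all }H\in\mathbb C^N\tag{2}$$
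holds in each of the following cases.

(a) $0<\lambda<1$, $W(\tau)=[\tau,\tau+\max\{\lambda,1/2\}]$, and $\kappa=(1-\lambda)^{3/2}/12$.

(b) $\lambda\ge1$, $x$ is admissible, and $W(\tau)=[t_x(\tau-2\gamma),t_x(\tau+2\gamma)]$. Here $\gamma,\kappa\in(0,1/256]$ are suitable numbers that depend only on $\lambda$.

The proof is in Appendix A. From now on $\kappa$ and $\gamma$ have these values.

In both cases $W(\tau)\subset[\tau-1,\tau+\lambda+1]$. Put $J=2$ in case (a) and $J=\lceil\Lambda/(4\gamma)\rceil$ in case (b). By (1), every window contains a point of $J^{-1}\mathbb Z$. Let $\|\cdot\|_{\rm gr}$ be the root mean square over the $JN$ such points in $[0,N)$. Parseval's identity gives $\|h\|_{\rm gr}=\|H\|_2$.

## V. RECONSTRUCTION ALGORITHM

Let $\mathcal D$ be the convex hull of the $2s$-sparse vectors of Euclidean norm at most one. Its elements satisfy $\|H\|_2\le1$ and $\|H\|_1\le\sqrt{2s}$.

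The algorithm maintains an $s$-sparse estimate $Z$ and a radius $r$. Each stage approximately minimizes the convex function
$$f_r(V)=\frac1K\sum_{i=1}^K\rho_a\big(v(t_i)-y_i\big)+\big\|(|v|-1)_+\big\|_{\rm gr}^2,\qquad a=2r\sqrt{2s},$$
over $Z+r\mathcal D$. Here $\rho_a(z)=|z|^2-(|z|-a)_+^2$ is Huber's loss [14], and the second term penalizes violations of the amplitude limit. Gradients are taken in $\mathbb C^N=\mathbb R^{2N}$.

Table I gives the details. The inner loop is the Frank–Wolfe method [15]. Halving a radius between sparsification steps is also a known device; see, for example, [16].

**TABLE I. Reconstruction algorithm**

> **Input:** $N,s,\lambda,\theta$, and a record.
>
> 1. Set $Z=0$, $r=2$, and $I=\lceil C\kappa^{-2}\log 2s\rceil$, with $C$ sufficiently large.
> 2. Set $V=Z$. For $k=0,\dots,I-1$:
>    - compute $G=[\nabla f_r(V)]_{(2s)}$;
>    - put $P=Z-rG/\|G\|_2$, or $P=Z$ if $G=0$;
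>    - replace $V$ by $V+\frac2{k+2}(P-V)$.
> 3. Set $Z=V_{(s)}$ and halve $r$. If $r\ge\theta$, return to step 2.
>
> **Output:** the $s$-sparse vector $\tilde X=Z$.

The noise level is not an input. There are $O(\kappa^{-2}\log(2s)\log(4/\theta))$ iterations. Each uses one product with $B$, one with $B^H$, two FFTs of length $JN$, and $O(JN+K)$ further operations. With nonuniform FFTs costed as in [1] and $K\le N$, this is $O(N\log N)$ per iteration. Our analysis assumes exact arithmetic.

### A. Analysis of the Algorithm

The behavior of $h$ near $\tau$ is controlled by
$$[h]_\tau=\sup_{d\ge0}\,(2\pi)^{-d}|h^{(d)}(\tau)|.$$
All angular frequencies are at most $\pi$ in magnitude. The triangle inequality, Taylor's formula, and Parseval's identity therefore give, respectively,
$$[h]_\tau\le\|H\|_1,\qquad |h(t)|\le e^{2\pi|t-\tau|}[h]_\tau,\qquad \|[h]_\cdot\|_{\rm av}^2\le\sum_{d\ge0}4^{-d}\|H\|_2^2=\tfrac43\|H\|_2^2.\tag{3}$$

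**Lemma 2:** Let $\varphi(\tau,h)\ge0$ be measurable in $\tau$ and satisfy $|\varphi(\tau,h)-\varphi(\tau,g)|\le[h-g]_\tau$. For $0<\varepsilon\le R$, put
$$S(h)=\sum_{i=1}^K\min\{\varphi(\tau_i,h),R\}^2,\qquad \mathcal E=K\varepsilon^2+\Delta\log\frac{2R}\varepsilon+R^2\log\frac2\delta.$$
With probability at least $1-\delta$, every $H\in\mathcal D$ satisfies
$$\mathbb ES(h)\le144\,S(h)+C\mathcal E,\qquad S(h)\le144\,\mathbb ES(h)+C\mathcal E,$$
where $C$ is absolute.

Appendix B contains the proof. Combining Lemmas 1 and 2 gives the two estimates that the algorithm needs.

**Lemma 3:** Fix windows as in Lemma 1, and let $R=\sqrt{2Q}$.

(a) Suppose $K\ge C\kappa^{-2}\big(\Delta\log(2Q/\kappa)+Q\log(2/\delta)\big)$. With probability at least $1-\delta$, for all $H\in\mathcal D$ and all $t_i\in W(\tau_i)$,
$$\|H\|_2\le\frac1{64}+\frac C\kappa\Big(\|BH\|_K+\big\|(|h|-R)_+\big\|_{\rm gr}\Big).\tag{4}$$

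(b) Suppose $K\ge\Delta+s\log(2/\delta)$. With probability at least $1-\delta$, for all $H\in\mathcal D$ and all $t_i\in[\tau_i,\tau_i+\lambda]$,
$$\|BH\|_K^2\le C\log 2s.\tag{5}$$

This is proved in Appendix C. The logarithm in (5) affects only the number of iterations. We can now state the main result.

**Theorem 4:** Let $0<\lambda<1$ and $\kappa=(1-\lambda)^{3/2}/12$. Use the random clock with
$$K\ge C\kappa^{-2}\Big(s\log\frac{eN}s\,\log\frac{2Q}\kappa+s\log\frac2\delta\Big).$$

(a) With probability at least $1-\delta$, simultaneously for every admissible input and every record,
$$\|X-\tilde X\|_2\le\max\Big\{\theta,\ C\Big(\|X-X_{(s)}\|_2+\frac{\|X-X_{(s)}\|_1}{\sqrt s}+\frac{\|\xi\|_K}\kappa\Big)\Big\}.\tag{6}$$

(b) For each fixed admissible input, with probability at least $1-\delta$, simultaneously for every record,
$$\|X-\tilde X\|_2\le\max\Big\{\theta,\ \frac C\kappa\big(\|X-X_{(s)}\|_2+\|\xi\|_K\big)\Big\}.\tag{7}$$

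The proof is in Appendix D. Part (b) has the form of the bound in [1], without its gap and phase hypotheses. Part (a) has an $\ell_1$ term, as is usual for uniform guarantees: a purely $\ell_2$ bound for all signals is impossible even for linear sampling with $K\ll N$ [17].

For $\theta\le s^{-1/2}$, neither the count nor the good event depends on $\theta$. On that event, all admissible $s$-sparse inputs are recovered from noiseless records to any desired precision.

## VI. LONG RAMPS

When $\lambda\ge1$, every ramp contains a zero of a sinusoid at the band edge. We therefore use the additional information that the samples come from crossings.

**Theorem 5:** Let $\lambda\ge1$, and use the random clock and the algorithm of Table I.

(a) Suppose $K\ge C(Q\Delta+s\log(2/\delta))$. With probability at least $1-\delta$,
$$\|X-\tilde X\|_2\le\max\{\theta,C\|\xi\|_K\}$$
for every admissible $s$-sparse input and every record that is $\gamma$-accurate for it.

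(b) Suppose $K\ge C(\Delta\log 2Q+s\log(2/\delta))$. For each fixed admissible input, with probability at least $1-\delta$, inequality (7) holds for every $\gamma$-accurate record.

Appendix D also proves this theorem. No slope condition is imposed, so a ramp may cross the input several times. The next result shows that the difference between (a) and (b) belongs to the converter and cannot be removed by another algorithm.

**Theorem 6:** For each $\lambda>1$ there are $L>0$ and $c_1\in(0,1)$ with the following properties. Let $24\le s\le c_1N$, and let $\tau_1,\dots,\tau_K$ be any starting times at mutual distance at least $L$ modulo $N$.

(a) Let $1\le Q_0\le s$, let $m\ge1$ be an integer, and suppose $Km^2\log N\le c_1sQ_0$. There are admissible $s$-sparse inputs $x,x^+$ with $\|X-X^+\|_2\ge c_1/\sqrt{Q_0}$ such that, with $t_i=t_x(\tau_i)$,
$$|x^+(t_i)-x(t_i)|\le2^{-m},\qquad|t_{x^+}(\tau_i)-t_i|\le\lambda2^{-m}\qquad\text{for all }i.\tag{8}$$

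(b) Let $\theta\le c_1/3$ and $\Gamma\ge1$. Suppose that some decoder has error at most $\max\{\theta,\Gamma\|\xi\|_K\}$ for all admissible $s$-sparse inputs and all their $\gamma$-accurate records. Then
$$K\ge\frac{c\,sQ}{\log N\,\log^2(2\Gamma Q)}.$$

The proof is in Appendix E. The two inputs differ by a short burst near the band edge, and their common part steers the crossings inside the burst toward its zeros.

The random clock meets the separation condition with probability at least $1-L^2K^3/N^2$. Indeed, each of the $K$ cyclically adjacent pairs is closer than $L$ with probability at most $(LK/N)^2$.

For example, take $N=s^4$ and $\theta=s^{-1/2}$, with $s$ large, a fixed confidence level, and a sufficiently large constant noise gain. For each $\lambda<1$, uniform recovery with the random clock takes $O(s\log^2s)$ ramps. For each $\lambda>1$, the required number lies between $cs^2/\log^3s$ and $Cs^2\log s$.

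## VII. CONCLUSION

For bounded inputs with on-grid frequencies and a fixed ramp duration below one Nyquist period, one random clock serves all inputs. The number of ramps is of no larger order than the best bound known to us for the RIP of the random partial DFT. With longer, separated ramps, uniform stable recovery at high resolution takes nearly quadratically many ramps, although nearly linearly many suffice for each fixed input. The optimal logarithmic factors, the growth of the constants with $\lambda$, and a matching lower bound at $\lambda=1$ remain open.

## APPENDIX A. PROOF OF LEMMA 1

*Case (a).* First suppose $1/2\le\lambda<1$. Put
$$M=\lceil2N/(1-\lambda)\rceil,\qquad\eta=N/M,\qquad b=(1+\lambda)/2.$$
Then $(1-\lambda)/4\le\eta\le(1-\lambda)/2$. Fix $u\in[0,\eta)$, and let $z_k$ minimize $|h|$ on $W(u+k\eta)$ for $0\le k<M$. Modulo $N$, every closed interval of length $\lambda+\eta\le b$ contains one of these windows. Neighboring points of $\{z_k\}$ on the circle are therefore at most $b$ apart.

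Let $h_0(t)$ be the value of $h$ at the point $z_k$ nearest to $t$. Wirtinger's inequality states that $\int_0^\ell|g|^2\le(2\ell/\pi)^2\int_0^\ell|g'|^2$ when $g(0)=0$. Applying it on each half of each gap gives
$$\|h-h_0\|_{\rm av}\le(b/\pi)\|h'\|_{\rm av}\le b\|H\|_2.$$
Each nearest-point cell has length at most $b<1$. Hence
$$\sum_{k=0}^{M-1}w_h(u+k\eta)^2\ge N\|h_0\|_{\rm av}^2\ge N(1-b)^2\|H\|_2^2.$$
Integrating over $u$ yields
$$\|w_h\|_{\rm av}^2\ge\eta(1-b)^2\|H\|_2^2\ge\frac{(1-\lambda)^3}{16}\|H\|_2^2.$$
For $\lambda<1/2$, use the result at $1/2$ and the inequality $2^{-3/2}/4>1/12$.

*Case (b).* We use the Logvinenko–Sereda theorem [18] in the following form. If a measurable set $E\subset\mathbb R$ has measure at least $b>0$ in every interval of length $\ell$, then $\int_E|g|^2\ge c(b,\ell)\int_{\mathbb R}|g|^2$ for all $g\in L^2(\mathbb R)$ with angular frequencies in $[-2\pi,2\pi]$.

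If $E$ is $N$-periodic, apply this to $g(t)=h(t)\sin(t/M)/(t/M)$. Dividing by $M$ and letting $M\to\infty$ replaces the periodic factors by their means. Thus
$$\int_{E\cap[0,N)}|h|^2\ge c(b,\ell)\,N\|H\|_2^2.\tag{9}$$

Write $t=t_x$, and let $\gamma\le1/256$. Call $\tau$ *good* if the length $|W(\tau)|$ is at most $\sqrt\gamma$. For every $z$,
$$\int_z^{z+\lambda}|W(\tau)|\,d\tau=\int_{-2\gamma}^{2\gamma}\big(t(z+\lambda+u)-t(z+u)\big)\,du\le8\gamma\lambda.$$
By Markov's inequality, the good points occupy at least half of $[z,z+\lambda]$.

Let $\mu$ be the image under $t$ of Lebesgue measure on the good points. It is $N$-periodic, and $\mu([z,z+2\lambda])\ge\lambda/2$. Since $\Phi_x(t(\tau))=\tau$ and $\Phi_x$ is $\Lambda$-Lipschitz, $\mu$ has a density bounded by $\Lambda$. Let $E$ be the set where this density is at least $1/8$. Then
$$\lambda/2\le\lambda/4+\Lambda\,|E\cap[z,z+2\lambda]|.$$
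So (9) applies with $\ell=2\lambda$ and $b=\lambda/(4\Lambda)$. It gives
$$\|\mathbf 1_{\rm good}\,(h\circ t)\|_{\rm av}^2=\frac1N\int_0^N|h|^2\,d\mu\ge c_2^2\|H\|_2^2,$$
where $c_2>0$ depends on $\lambda$ but not on $\gamma$, $x$, or $N$.

For good $\tau$, (3) gives $w_h(\tau)\ge|h(t(\tau))|-\sqrt\gamma\,e^{2\pi(\lambda+1)}[h']_\tau$. It also gives $\|[h']_\cdot\|_{\rm av}\le2\pi\|H\|_2$. Therefore
$$\|w_h\|_{\rm av}\ge\big(c_2-2\pi\sqrt\gamma\,e^{2\pi(\lambda+1)}\big)\|H\|_2.$$
A sufficiently small $\gamma$ proves (2). ∎

## APPENDIX B. PROOF OF LEMMA 2

Let $a_k=2^k\varepsilon$ for $k\ge0$. Let $k_0$ be the largest index with $a_{k_0}\le R$, and fix $k_1>k_0$ with $a_{k_1}\ge\sqrt{2s}$.

Draw an independent second clock $(\tau_i')$, and let $S'$ be the corresponding sum. Condition on the unordered pairs $\{\tau_i,\tau_i'\}$, and list their elements as $\sigma_1,\dots,\sigma_{2K}$. Independent fair coins then decide which member of each pair belongs to which clock.

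*1) Approximation.* Put $q=2\log(eN/s)$ and $p=q/(q-1)\in(1,2]$. Define $P_{\nu,d}(G)=(2\pi)^{-d}g^{(d)}(\sigma_\nu)$. Hölder's inequality gives
$$|P_{\nu,d}(G)|\le2^{-d}N^{1/q}\|G\|_p,\qquad\|H\|_p^2\le(2s)^{1-2/q}\quad(H\in\mathcal D).\tag{10}$$

The inequality of Ball, Carlen, and Lieb [19] states that, for $1<p\le2$,
$$\|U+V\|_p^2+\|U-V\|_p^2\ge2\|U\|_p^2+2(p-1)\|V\|_p^2.$$
Suppose that $G$ minimizes $\|\cdot\|_p$ on a convex set containing $G'$. Taking $U=(G+G')/2$ and $V=(G'-G)/2$ gives
$$\|G'\|_p^2-\|G\|_p^2\ge\tfrac{p-1}2\|G'-G\|_p^2.\tag{11}$$

Fix $H\in\mathcal D$. We construct nested closed convex sets $\mathcal C_{k_1}\supset\dots\supset\mathcal C_0$, all containing $H$. Their unique points $G_k$ of least $\ell_p$ norm will satisfy
$$[h-g_k]_{\sigma_\nu}\le a_k\qquad\text{for all }\nu.\tag{12}$$
Start with $\mathcal C_{k_1}=\mathbb C^N$ and $G_{k_1}=0$, for which (12) follows from (3).

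Fix a finite $1/4$-net $\Omega$ of the complex disc of radius $2$. A *test* at level $k$ is a triple $(\nu,d,\omega)$ with $\omega\in\Omega$. It stands for the constraint
$$|P_{\nu,d}(G-G_{k+1})-a_k\omega|\le a_k/4.$$
By (12) at level $k+1$, for each $(\nu,d)$ there is a test that $H$ satisfies.

Begin with the set $\mathcal C_{k+1}$. Whenever the least-norm point $G$ of the current set has $|P_{\nu,d}(H-G)|>a_k$, impose a test $(\nu,d,\omega)$ satisfied by $H$. The new least-norm point $G'$ has $|P_{\nu,d}(H-G')|\le a_k/2$. Thus $|P_{\nu,d}(G'-G)|\ge a_k/2$, and (10) and (11) give
$$\|G'\|_p^2-\|G\|_p^2\ge\tfrac{p-1}8\,N^{-2/q}\,4^da_k^2.$$
These squared norms never exceed $\|H\|_p^2$. The procedure therefore stops after a finite set $\mathcal T_k$ of tests, and the resulting set $\mathcal C_k$ satisfies (12). Telescoping over all levels, and using $(N/s)^{2/q}\le e$, we obtain
$$\sum_k\ \sum_{(\nu,d,\omega)\in\mathcal T_k}4^da_k^2\le8(q-1)N^{2/q}(2s)^{1-2/q}\le32e\Delta.\tag{13}$$
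The list $(\mathcal T_k,\dots,\mathcal T_{k_1-1})$ determines $G_k$, without reference to $H$ or to the coins.

*2) Counting.* For any finite set $\mathcal T$ of tests at level $k$, define
$$\ell_k(\mathcal T)=4|\Omega|K8^{-k}+\sum_{(\nu,d,\omega)\in\mathcal T}(3k+d).$$
The sum of $8^{-k}2^{-d}$ over all tests at this level is $4|\Omega|K8^{-k}$. Hence
$$\sum_{\mathcal T}e^{-\ell_k(\mathcal T)}\le e^{-4|\Omega|K8^{-k}}\prod_{(\nu,d,\omega)}(1+8^{-k}2^{-d})\le1.$$
Give a list starting at level $k$ the length $\bar\ell_k=\sum_{l=k}^{k_1-1}\ell_l(\mathcal T_l)$. Then $e^{-\bar\ell_k}$ sums to at most one over all such lists.

We have $a_l^28^{-l}=\varepsilon^22^{-l}$, $d\le4^d$, and $l\,a_{\min(l,k_0)}^2\le(k_0+1)a_l^2$. So, by (13), the lists constructed from any $H\in\mathcal D$ satisfy
$$\sum_{k=0}^{k_0}a_k^2\bar\ell_k\le\frac43\sum_la_{\min(l,k_0)}^2\,\ell_l(\mathcal T_l)\le C\Big(K\varepsilon^2+\Delta\log\frac{2R}\varepsilon\Big).\tag{14}$$

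*3) Comparing the clocks.* For a fixed set of indices $\nu$, let $n$ and $n'$ count those assigned to the first and the second clock. Each pair contributes to $\mathbb Ee^{(n'-3n)/2}$ one of the factors $1$, $e^{-1}$, and $(e^{1/2}+e^{-3/2})/2$. None exceeds one, so
$$\Pr(n'>3n+2v)\le e^{-v}.$$

For every $k\le k_0$ and every list that defines a vector $G_k$, apply this bound to
$$\mathcal I_k=\{\nu:\varphi(\sigma_\nu,g_k)\ge2a_k\},\qquad v=\bar\ell_k+k_0-k+u,$$
where $u\ge0$. With probability at least $1-2e^{-u}$, all these sets satisfy
$$n'(\mathcal I_k)\le3n(\mathcal I_k)+2(\bar\ell_k+k_0-k+u).\tag{15}$$

Now take the lists of a given $H$. Write $\varphi_\nu=\varphi(\sigma_\nu,h)$ and $F_\nu=\sum_{k\le k_0}a_k^2\mathbf 1\{\nu\in\mathcal I_k\}$. By (12), $\varphi_\nu\ge3a_k$ implies $\nu\in\mathcal I_k$, which in turn implies $\varphi_\nu\ge a_k$. Consequently
$$\tfrac34F_\nu\le\min\{\varphi_\nu,R\}^2\le36F_\nu+9\varepsilon^2.$$
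For the upper bound when $\varphi_\nu\ge3\varepsilon$, use the largest $k\le k_0$ with $3a_k\le\varphi_\nu$; it satisfies $\min\{\varphi_\nu,R\}\le6a_k$.

Multiply (15) by $a_k^2$, sum over $k$, and use (14). For $Y=\sup_{H\in\mathcal D}(S'(h)-144S(h))$ this gives
$$\Pr(Y>\mathcal E_0+C_0R^2u)\le2e^{-u},\qquad\mathcal E_0=C\Big(K\varepsilon^2+\Delta\log\frac{2R}\varepsilon+R^2\Big),$$
with $C_0$ absolute. The bound does not depend on the pairs, so it holds unconditionally.

*4) Removing one clock.* Integrating the tail bound gives $\mathbb E\exp\big((Y-\mathcal E_0)/(2C_0R^2)\big)\le3$. Conditioning on either clock and applying Jensen's inequality gives the same bound with $Y$ replaced by either of
$$\sup_{H\in\mathcal D}\big(\mathbb ES(h)-144S(h)\big),\qquad\sup_{H\in\mathcal D}\big(S'(h)-144\,\mathbb ES(h)\big).$$
By Markov's inequality, each exceeds $\mathcal E_0+2C_0R^2\log(6/\delta)$ with probability at most $\delta/2$. Since $S'$ has the same law as $S$, the lemma follows. ∎

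## APPENDIX C. PROOF OF LEMMA 3

Put $A=e^{2\pi(\lambda+1)}$.

*Part (a).* By (3), $\varphi=w_h/A$ satisfies the hypothesis of Lemma 2. Apply that lemma with clipping level $R/A$ and $\varepsilon=c\kappa$, where $c$ is small. The intervals of the clock partition $[0,N)$, so
$$\mathbb ES(h)=KA^{-2}\|\min\{w_h,R\}\|_{\rm av}^2.$$
Moreover, $S(h)\le KA^{-2}\|BH\|_K^2$ whenever $t_i\in W(\tau_i)$ for all $i$. The assumption on $K$ therefore gives
$$\|\min\{w_h,R\}\|_{\rm av}\le12\|BH\|_K+\kappa/64.$$

Let $z(\tau)$ be the first point of $J^{-1}\mathbb Z$ in $W(\tau)$. Then $(w_h(\tau)-R)_+\le(|h(z(\tau))|-R)_+$. Modulo $N$, each grid point is used by a set of $\tau$ of measure at most $\lambda+2$. Thus
$$\|(w_h-R)_+\|_{\rm av}^2\le(\lambda+2)J\,\|(|h|-R)_+\|_{\rm gr}^2.$$
Since $w_h=\min\{w_h,R\}+(w_h-R)_+$, inequality (2) now gives (4).

*Part (b).* Apply Lemma 2 to $\varphi=[h]_\tau$, with $\varepsilon=1$ and clipping level $\sqrt{2s}$. By (3), the clipping is inactive on $\mathcal D$, and $\mathbb ES(h)\le4K/3$. Hence $\sum_i[h]_{\tau_i}^2\le CK\log 2s$. Finally, $|h(t_i)|\le A[h]_{\tau_i}$. ∎

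## APPENDIX D. PROOFS OF THEOREMS 4 AND 5

*1) A deterministic bound.* Consider an admissible input and a record whose matrix satisfies (4) and (5) for all $H\in\mathcal D$. Let $c_0$ be a small constant, and let $\|\cdot\|_{\mathcal D}$ be the norm with unit ball $\mathcal D$. Take $U\in\{X,X_{(s)}\}$ and a set $\mathcal O$ of at most $c_0^2\kappa^2K/s$ indices. Define
$$\eta^2=\frac1K\sum_{i\notin\mathcal O}|u(t_i)-y_i|^2+\|(|u|-1)_+\|_{\rm gr}^2,\qquad r_*=\max\Big\{16\|U-X_{(s)}\|_{\mathcal D},\ \frac\eta{c_0\kappa}\Big\}.$$
We claim that
$$\|X-\tilde X\|_2\le\max\{\theta,\ 2\|X-X_{(s)}\|_2+5r_*\}.\tag{16}$$

We first show that a stage with $r\ge\max\{\theta,r_*\}$ preserves the invariant $\|Z-X_{(s)}\|_2\le r/2$. The invariant holds initially because $\|X\|_2\le1$. Since $Z-X_{(s)}$ is $2s$-sparse, it implies $U\in Z+r\mathcal D$. Put $\zeta=c_0\kappa r$, so that $\eta\le\zeta$.

Both $\rho_a(z)$ and $(|z|-1)_+^2$ are convex with $2$-Lipschitz gradients. By (5), for $A\in2r\mathcal D$ and $0\le\alpha\le1$,
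$$f_r(V+\alpha A)\le f_r(V)+\alpha\operatorname{Re}\langle\nabla f_r(V),A\rangle+\alpha^2M,\qquad M=Cr^2\log 2s.$$
The point $P$ in Table I minimizes $\operatorname{Re}\langle\nabla f_r(V),\cdot\rangle$ on $Z+r\mathcal D$, and all inner iterates stay in this set. By convexity, the excess $e_k$ over the minimum of $f_r$ on this set satisfies
$$e_{k+1}\le\frac k{k+2}\,e_k+\frac{4M}{(k+2)^2}.$$
Induction gives $e_k\le4M/(k+2)$ for $k\ge1$. With a sufficiently large constant in $I$, the last iterate $V$ therefore has $f_r(V)\le f_r(U)+\zeta^2$.

Let $H=(V-U)/(2r)\in\mathcal D$. Then $|v-u|\le a$ everywhere, and $a^2|\mathcal O|/K\le8\zeta^2$. The loss $\rho_a$ is $2a$-Lipschitz and satisfies $\min\{|z|,a\}^2\le\rho_a(z)\le|z|^2$. In particular, the losses of $U$ and $V$ differ by at most $2a^2$ at each index in $\mathcal O$. Removing these indices gives
$$\frac1K\sum_{i\notin\mathcal O}\min\{|v(t_i)-y_i|,a\}^2+\|(|v|-1)_+\|_{\rm gr}^2\le\eta^2+\zeta^2+16\zeta^2\le18\zeta^2.$$

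Outside $\mathcal O$, use $|v(t_i)-u(t_i)|\le\min\{|v(t_i)-y_i|,a\}+|u(t_i)-y_i|$. On $\mathcal O$, use the bound $a$. This yields
$$\|B(V-U)\|_K\le(\sqrt{18}+1+\sqrt8)\zeta\le9\zeta.$$
Also $(|v-u|-2)_+\le(|v|-1)_++(|u|-1)_+$, so
$$\|(|v-u|-2)_+\|_{\rm gr}\le6\zeta.$$

If $Q=s$, then $|h|\le R$. Otherwise $R\ge1/\theta\ge1/r$. In both cases $(|h|-R)_+\le(|v-u|-2)_+/(2r)$. Inequality (4) now gives $\|H\|_2\le1/64+8Cc_0\le1/32$, once $c_0$ is small enough. Hence
$$\|V-X_{(s)}\|_2\le r/16+r/16=r/8.$$
Since $V_{(s)}$ is a nearest $s$-sparse vector to $V$, we get $\|V_{(s)}-X_{(s)}\|_2\le r/4$. The invariant is preserved.

Now let $r$ be the first term of $2,1,1/2,\dots$ below $\max\{\theta,r_*\}$. The invariant holds at this radius. If $r<\theta$, the algorithm stops with $\|\tilde X-X_{(s)}\|_2\le\theta/2$.

Otherwise $r<r_*$. Any stage of radius $r'$ moves the estimate by at most $\|V_{(s)}-Z\|_2\le2\|V-Z\|_2\le2r'$. The remaining stages therefore move it by at most $4r$ in total, and $\|\tilde X-X_{(s)}\|_2\le5r_*$. In both cases (16) follows.

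*2) Theorem 4(a).* Apply both parts of Lemma 3 with failure probability $\delta/3$ and the windows of Lemma 1(a). Then (4) and (5) hold for every record. Take $U=X$ and $\mathcal O=\emptyset$, so that $\eta=\|\xi\|_K$.

For any vector $G$, split its entries, in decreasing order of magnitude, into blocks of size $2s$. The $\ell_2$ norm of each block after the first is at most the $\ell_1$ norm of its predecessor divided by $\sqrt{2s}$. Hence $\|G\|_{\mathcal D}\le\|G\|_2+\|G\|_1/\sqrt{2s}$. Using $G=X-X_{(s)}$ in (16) proves (6).

*3) Theorem 4(b).* Keep the same two events. Fix $x$, and take $U=X_{(s)}$ and $G=X-U$. If $G=0$, the preceding argument applies. Otherwise put
$$m=\log(3/\delta),\qquad b=\frac{4K\|G\|_2^2}{3m},\qquad Y_i=\min\{[g]_{\tau_i}^2/b,\,1\}.$$
The $Y_i$ are independent, lie in $[0,1]$, and have total expectation at most $m$ by (3). Therefore
$$\Pr\Big(\sum_iY_i>3m\Big)\le e^{(e-1)m-3m}\le\delta/3.$$

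Outside this event, the set $\mathcal O=\{i:[g]_{\tau_i}^2>b\}$ has at most $3m\le c_0^2\kappa^2K/s$ elements, and
$$\sum_{i\notin\mathcal O}[g]_{\tau_i}^2\le3mb=4K\|G\|_2^2.$$
For every record, $u(t_i)-y_i=-g(t_i)-\xi_i$, and $|g(t_i)|\le C[g]_{\tau_i}$ by (3). Admissibility gives $(|u|-1)_+\le|g|$. Hence $\eta\le C(\|G\|_2+\|\xi\|_K)$, and (16) proves (7).

*4) Theorem 5(b).* Use the windows of Lemma 1(b) built from the fixed input. They contain the times of every $\gamma$-accurate record, so step 3 applies unchanged.

*5) Theorem 5(a).* On each support of size $s$, the admissible inputs form the unit ball, in the supremum norm, of a real space of dimension at most $s$. By the usual volume bound, this ball has a $(2\gamma/\lambda)$-net of at most $(1+\lambda/\gamma)^s$ of its own points. There are at most $e^\Delta$ supports, so the union of these nets has at most $e^{C\Delta}$ elements.

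Apply Lemma 3(a) to the windows of every net element, with failure probability $\delta e^{-C\Delta}/2$ each. Apply Lemma 3(b) once, with failure probability $\delta/2$. The assumed number of ramps is sufficient for both.

Given an admissible $s$-sparse $x$, choose a net element $x_0$ with $|x-x_0|\le2\gamma/\lambda$. Then $|\Phi_x-\Phi_{x_0}|\le\gamma$, so
$$t_{x_0}(\tau-\gamma)\le t_x(\tau)\le t_{x_0}(\tau+\gamma)\qquad\text{for all }\tau.$$
The times of every record that is $\gamma$-accurate for $x$ therefore lie in the windows of $x_0$. Apply (16) with $U=X$ and $\mathcal O=\emptyset$. ∎

## APPENDIX E. PROOF OF THEOREM 6

All distances are taken modulo $N$. Put $\beta=(\lambda-1)/(2\lambda)$, $\varepsilon=\beta/8$, and $k_c=\lceil N/(1+\lambda)\rceil$.

The zeros of the carrier $\sin(2\pi k_ct/N)$ are spaced at most $(1+\lambda)/2$ apart. Choose a zero $z_i$ within $(1+\lambda)/4$ of the midpoint of the $i$th ramp. It lies inside that ramp, and the ramp value $v_i$ at $z_i$ satisfies $|v_i|\le1-\beta$.

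*1) The burst.* Let $q=\lceil Q_0/16\rceil$ and $\alpha=m/q$.

Suppose first that $\alpha<\pi/2$. Given a center $t_0$, call $i$ *near* if $\tau_i$ is within $\alpha N/\pi+\lambda$ of $t_0$. Averaging over $t_0$ shows that, for some center, the number $n$ of near indices satisfies
$$n\le K(2\alpha/\pi+2\lambda/N)\le CmK/Q_0.\tag{17}$$
With $T_{2q}$ the Chebyshev polynomial, define the Dolph–Chebyshev envelope [20]
$$p(t)=\frac{T_{2q}\big(\cos(\pi(t-t_0)/N)/\cos\alpha\big)}{T_{2q}(1/\cos\alpha)}.$$
It is a real $N$-periodic trigonometric polynomial of degree $q$, with $|p|\le p(t_0)=1$. On every ramp that is not near, the numerator has modulus at most one. Since $1/\cos\alpha\ge\cosh\alpha$, on those ramps
$$|p(t)|\le1/\cosh(2q\alpha)\le2e^{-2m}\le2^{-m}.\tag{18}$$

If $\alpha\ge\pi/2$, take $p=1$ and call every index near. Then (17) still holds.

In both cases, set
$$h(t)=b\,p(t)\sin(2\pi k_ct/N),\qquad b=\min\{\beta/2,\,1/(2\pi\lambda)\}.$$
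For small $c_1$ we have $q<k_c$ and $k_c+q<N/2$. Thus $h$ lies in the signal band and has at most $4q+2\le s/2$ nonzero coefficients. Bernstein's inequality gives $|h'|\le1/(2\lambda)$. Since $p$ attains the value one, Cauchy–Schwarz gives $\|P\|_2\ge(2q+1)^{-1/2}$. Therefore
$$\|H\|_2=b\|P\|_2/\sqrt2\ge c_1/\sqrt{Q_0}.$$

*2) Sparse approximate interpolation.* Call a real trigonometric polynomial *slow* if its angular frequencies have magnitude at most $1/(2\lambda)$. Suppose $n\ge1$ and $L$ is sufficiently large. We claim that, for any real numbers $|u_i|\le1$ indexed by the near indices, there is a slow $g$ with at most $Cn\log N$ nonzero coefficients such that
$$\|g\|_\infty\le1+\varepsilon,\qquad|g(z_i)-u_i|\le\varepsilon\quad(i\text{ near}).\tag{19}$$

Let $M_0=\lceil N/(4\pi\lambda)\rceil$, and consider the normalized Fejér kernel
$$\psi(t)=\left(\frac{\sin(\pi M_0t/N)}{M_0\sin(\pi t/N)}\right)^2.$$
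It is slow, has degree $M_0-1$ and mean $1/M_0$, and satisfies $\psi(0)=1$. For $|t|\le N/2$ it obeys $0\le\psi(t)\le\min\{1,(2\pi\lambda/t)^2\}$.

The points $z_i$ are $(L-\lambda)$-separated. For any $t$, the values $\psi(t-z_i)$, omitting the nearest $z_i$, therefore sum to at most $C/(L-\lambda)^2$. Choose $L$ so that this is at most $\varepsilon/2$. Then $g_0(t)=\sum_{i\text{ near}}u_i\psi(t-z_i)$ satisfies (19) with $\varepsilon/2$ in place of $\varepsilon$.

Moreover, $\|G_0\|_2^2\le\|g_0\|_\infty\,n/M_0\le2n/M_0$. Since $G_0$ has fewer than $2M_0$ nonzero entries, $\|G_0\|_1\le2\sqrt n$.

If $G_0=0$, take $g=0$. Otherwise we sparsify by Maurey's empirical method [21]. Draw $k$ with probability $|G_{0,k}|/\|G_0\|_1$, and form
$$\|G_0\|_1\cos(2\pi kt/N+\arg G_{0,k}).$$
This random function has mean $g_0(t)$ and is bounded by $2\sqrt n$. Let $g$ be the average of $M$ independent copies. By Hoeffding's inequality, $|g-g_0|\le\varepsilon/4$ at all integers, except with probability at most $2Ne^{-M\varepsilon^2/(128n)}$. This is less than one for some $M\le Cn\log N$.

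For such an outcome, Bernstein's inequality for the slow polynomial $g-g_0$ gives
$$\|g-g_0\|_\infty\le\varepsilon/4+\|g-g_0\|_\infty/4.$$
Hence $\|g-g_0\|_\infty\le\varepsilon/3$, which proves (19).

*3) Steering the crossings.* Apply (19) to the values $v_i$, then to the remaining errors, and so on, $m$ times in all, rescaling at each step. Let $x$ be the sum of the resulting polynomials. If $n=0$, take $x=0$. Then $x$ is slow, and
$$\|x\|_\infty\le(1-\beta)\frac{1+\varepsilon}{1-\varepsilon}\le1-\frac\beta2,\qquad|x(z_i)-v_i|\le\varepsilon^m\quad(i\text{ near}).$$
By (17), it has at most $Cm^2K\log N/Q_0\le s/2$ nonzero coefficients, once $c_1$ is small enough.

Thus $x$ and $x^+=x+h$ are admissible and $s$-sparse. Both have slope at most $1/\lambda$ in magnitude, while the ramps have slope $2/\lambda$. For either input $u$ and any $t\in[\tau_i,\tau_i+\lambda]$, it follows that
$$|t_u(\tau_i)-t|\le\lambda\,\big|-1+2(t-\tau_i)/\lambda-u(t)\big|.\tag{20}$$

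For a near index, (20) gives $|t_i-z_i|\le\lambda\varepsilon^m$. Since $h(z_i)=0$, we get $|h(t_i)|\le\varepsilon^m/2\le2^{-m}$. For the other indices, the same bound follows from (18). Applying (20) with $u=x^+$ and $t=t_i$ completes (8) and proves part (a).

*4) Part (b).* Take $Q_0=\min\{s,(c_1/(3\theta))^2\}$. Then $1\le Q_0\le Q$ and $Q_0\ge cQ$. Let $m$ be the least positive integer with
$$2^{-m}\le\min\Big\{\frac{c_1}{3\Gamma\sqrt{Q_0}},\ \frac\gamma{\lambda\Lambda}\Big\}.$$
It satisfies $m\le C\log(2\Gamma Q)$.

Suppose that $Km^2\log N\le c_1sQ_0$, and take $x,x^+$ from part (a). By (1) and (8), the ideal record of $x$ is also a $\gamma$-accurate record for $x^+$, with $\|\xi\|_K\le2^{-m}$. The decoder's output on this record is then within $c_1/(3\sqrt{Q_0})$ of both $X$ and $X^+$. This contradicts $\|X-X^+\|_2\ge c_1/\sqrt{Q_0}$. Hence $K>c_1sQ_0/(m^2\log N)$, which proves part (b). ∎

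## REFERENCES

[1] P. K. Yenduri, A. Z. Rocca, A. S. Rao, S. Naraghi, M. P. Flynn, and A. C. Gilbert, "A low-power compressive sampling time-based analog-to-digital converter," *IEEE J. Emerg. Sel. Topics Circuits Syst.*, vol. 2, no. 3, 2012.

[2] S. Naraghi, M. Courcy, and M. P. Flynn, "A 9 b 14 μW 0.06 mm² PPM ADC in 90 nm digital CMOS," in *IEEE Int. Solid-State Circuits Conf.*, 2009, pp. 168–169.

[3] P. Martínez-Nuevo, H.-Y. Lai, and A. V. Oppenheim, "Delta-ramp encoder for amplitude sampling and its interpretation as time encoding," arXiv:1802.04672.

[4] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, pp. 1025–1045, 2008.

[5] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768.

[6] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," arXiv:2005.06994.

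[7] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[8] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," arXiv:1011.3854.

[9] P. Indyk and M. Kapralov, "Sample-optimal Fourier sampling in any constant dimension—Part I," arXiv:1403.5804.

[10] O. López and Ö. Yılmaz, "Embracing off-the-grid samples," arXiv:2211.02719.

[11] N. Alberti, C. Housholder, A. Iosevich, S. J. Miller, and E. A. Palsson, "Fourier ratio bounds and sensitivity to sensor placement," arXiv:2611.19755, 2026.

[12] A. Yu and A. Townsend, "On the stability of unevenly spaced samples for interpolation and quadrature," arXiv:2202.04722.

[13] K. Gröchenig, "Reconstruction algorithms in irregular sampling," *Math. Comp.*, vol. 59, pp. 181–194, 1992.

[14] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, pp. 73–101, 1964.

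[15] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, pp. 95–110, 1956.

[16] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Semi-random sparse recovery in nearly-linear time," in *Proc. Conf. Learning Theory*, 2023.

[17] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, pp. 211–231, 2009.

[18] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.*, vol. 129, pp. 3037–3047, 2001.

[19] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, pp. 463–482, 1994.

[20] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, pp. 335–348, 1946.

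[21] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
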